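# Private Density Estimation for Indefinite Radial Kernels: The Cost of Locality Sensitive Quantization, and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality sensitive quantization (LSQ) gives fast differentially private kernel density estimation in high dimensions for shift-invariant positive definite kernels. We ask what happens for radial kernels that are not positive definite.

Under a mild regularity condition, the cost of LSQ is governed by one number: the half-angle $\theta\le\pi/4$ of the widest complex sector in which the kernel's profile is bounded and holomorphic. LSQ has dimension-free polynomial parameters exactly when $\theta>0$, and its sample bound at error $\alpha$ then grows like $\alpha^{-\pi/(2\theta)}$. This exponent is optimal among all non-interactive locally private mechanisms.

A trusted curator can do much better. We give a pure differentially private mechanism with the near-optimal sample complexity $\tilde O(1/(\epsilon\alpha^2))$ for every smooth radial kernel, in every dimension. It runs in polynomial time whenever $\theta>0$.

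## 1 Introduction

Kernel density estimates are a standard summary of a dataset, and differential privacy (DP) is the standard guarantee under which summaries of sensitive data are published. Combining them in high dimensions is difficult, because the published function must answer queries that nobody has seen yet.

**DP-KDE.** Given $X\subset\mathbb R^d$ and a kernel $k$, the task is to release a private approximation of
$$KDE_X(y)=\frac1{|X|}\sum_{x\in X}k(x,y).$$
Wagner, Naamad and Mishra (2023) introduced LSQ for this purpose. It writes $k$ as an expected inner product of sparse bounded vectors. For every shift-invariant positive definite kernel, they obtained error $\alpha$ under $\epsilon$-DP from $O(1/(\epsilon\alpha^2))$ points, independently of $d$.

In high dimensions, positive definiteness is a severe restriction. A continuous radial kernel has this property in all dimensions only if it is a mixture of Gaussians (Schoenberg, 1938). This excludes the Epanechnikov kernel, the biweight kernel and every other compactly supported kernel. It also excludes the flat-topped kernels $e^{-r^p}$ and $1/(1+r^p)$ with $p>2$, which serve as soft range counts. We therefore ask:

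> *Which radial kernels admit efficient LSQ in all dimensions? When LSQ is expensive, is private density estimation expensive too?*

### 1.1 Our Results

Let $k(x,y)=\kappa(\|x-y\|_2)$. We assume throughout that $\kappa$ is *regular*, a Lipschitz and decay condition stated in Section 1.2. Constants may depend on $\kappa$ but never on $d$, and $\tilde O$ hides powers of $\log(1/\alpha)$.

The **angle** $\theta$ of $\kappa$ is the supremum of all $\vartheta\le\pi/4$ such that $\kappa$ extends to a bounded holomorphic function on $\{r\in\mathbb C:|\arg r|<\vartheta\}$. It is $0$ if there is no such sector.

The *cost* of an LSQ family with range $R$ and sparsity $S$ is $R^2S$. Let $\Lambda(\alpha)$ be the infimal cost that achieves error $\alpha$ in every dimension. The *exponent* of a function $F(\alpha)$ is $\limsup_{\alpha\to0}\log F(\alpha)/\log(1/\alpha)$.

**Theorem 1.1 (cost of LSQ).** *The exponent of $\Lambda$ is $\frac{\pi}{4\theta}-1$. In particular, $\Lambda$ is polynomially bounded if and only if $\theta>0$. For $\kappa(r)=(1-r^2)_+^\beta$ with integer $\beta\ge1$, we have $\Lambda(\alpha)=\exp(\Theta(\alpha^{-1/\beta}))$ as $\alpha\to0$.*

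The resulting LSQ sample bound has exponent $\pi/(2\theta)$. No non-interactive local mechanism improves on it.

**Theorem 1.2 (local DP-KDE).** *Fix $\epsilon\le1$. The dimension-free sample complexity of non-interactive $\epsilon$-locally private KDE has exponent $\frac{\pi}{2\theta}$. For the kernels $(1-r^2)_+^\beta$ above, it is $\exp(\Theta(\alpha^{-1/\beta}))$.*

Our main algorithmic result is that with a trusted curator, the angle disappears from the sample exponent.

**Theorem 1.3 (DP-KDE for positive angle).** *If $\theta>0$, then for $n\ge\tilde O(\log(1/\eta)/(\epsilon\alpha^2))$, an $(\alpha,\eta)$-approximation of the KDE of $n$ points in $\mathbb R^d$ can be released under $\epsilon$-DP, with:*

- *curator time $\big(\tilde O(nd/\alpha^2)+\alpha^{-O(1)}\big)\log(1/\eta)$;*
- *output size $\tilde O(d\log(1/\eta)/\alpha^2)$;*
- *client time $\tilde O(d\log(1/\eta)/\alpha^2)$.*

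Apart from logarithms and the additive term in the curator time, these are the bounds of Wagner et al. for the Gaussian kernel. The sample bound persists even for smooth kernels whose LSQ cost is exponential.

**Theorem 1.4 (DP-KDE for any angle).** *Let $\beta=2$ if $z\mapsto\kappa(e^z)$ has a Lipschitz derivative, and $\beta=1$ otherwise. For $n\ge\tilde O(\log(1/\eta)/(\epsilon\alpha^{4/\beta}))$, an $(\alpha,\eta)$-approximation can be released under $\epsilon$-DP, with:*

- *curator time $\big(nd\,\alpha^{-O(1)}+\exp(\tilde O(\alpha^{-2/\beta}))\big)\log(1/\eta)$;*
- *output size and client time $d\,\alpha^{-O(1)}\log(1/\eta)$.*

Every regular kernel requires $\Omega(1/(\epsilon\alpha^2))$ points in high dimensions (Proposition 4.4). So the sample bounds in Theorem 1.3, and in the smooth case of Theorem 1.4, are optimal up to logarithms.

**Table 1.** Dependence on $\alpha$, up to factors $\alpha^{o(1)}$, for fixed $\epsilon,\eta$ and unrestricted $d$.

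| Profile | Angle | LSQ cost | Samples: LSQ bound and local optimum | Samples: our mechanism | Polynomial time |
|---|---|---|---|---|---|
| $e^{-r^p}$, $p\ge2$ | $\pi/(2p)$ | $\alpha^{1-p/2}$ | $\alpha^{-p}$ | $\alpha^{-2}$ | yes |
| $1/(1+r^p)$, $p\ge4$ | $\pi/p$ | $\alpha^{1-p/4}$ | $\alpha^{-p/2}$ | $\alpha^{-2}$ | yes |
| Biweight, $(1-r^2)_+^2$ | $0$ | $e^{\Theta(1/\sqrt\alpha)}$ | $e^{\Theta(1/\sqrt\alpha)}$ | $\alpha^{-2}$ | client only |
| Epanechnikov, $(1-r^2)_+$ | $0$ | $e^{\Theta(1/\alpha)}$ | $e^{\Theta(1/\alpha)}$ | $\alpha^{-4}$ | client only |

**Our approach.** View the kernel as a function of $\ln r$. A Gaussian has amplitude about $e^{-\pi|\xi|/4}$ at frequency $\xi$, while a kernel of angle $\theta$ has amplitude about $e^{-\theta|\xi|}$. We show that LSQ must pay the ratio of the two at every frequency where the kernel's amplitude exceeds $\alpha$.

To avoid this payment, we replace the inner product by an arbitrary bounded decoder applied to two short bit strings. A positive angle allows strings of $O(\log(1/\alpha))$ bits, on which generic private query release is efficient. A single random sketch has constant variance, so about $1/\alpha^2$ sketches are needed. Releasing each one accurately would take $1/(\epsilon\alpha^4)$ points. We instead release many sketches crudely and correct their bias with a few accurate releases.

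### 1.2 Preliminaries: Radial Kernels

A continuous nonconstant profile $\kappa:[0,\infty)\to[0,1]$ is **regular** if it tends to $0$ at infinity, is locally Lipschitz on $(0,\infty)$, and satisfies $|r\kappa'(r)|\le C\min(r,1/r)^c$ almost everywhere, for some $C,c>0$. All profiles in Table 1 are regular. Define
$$\phi(z)=\kappa(e^z)-\kappa(0)\exp(-e^{2z}),\qquad \phi(-\infty)=0.$$
Then $\phi$ is Lipschitz, and $|\phi(z)|\le Ce^{-c|z|}$ after adjusting the constants. The Gaussian is bounded for $|\arg r|\le\pi/4$. Hence $\theta$ is also the supremum of the $\vartheta\le\pi/4$ for which $\phi$ is bounded and holomorphic on the strip $|\operatorname{Im}z|<\vartheta$. We write $\hat\phi(\xi)=\int\phi(z)e^{-i\xi z}dz$.

Following Wagner et al., an **$\alpha$-approximate $(Q,R,S)$-LSQ family** is a random pair $f,g:\mathbb R^d\to[-R,R]^Q$ with $S$-sparse values such that $|\mathbb E f(x)^Tg(y)-k(x,y)|\le\alpha$ for all $x,y$. Their utility analysis (Lemma 2.5), with the number of repetitions tuned to $R$ and $S$, gives the sample bound $O(S^{2.5}R^4\log(1/\eta)/(\epsilon\alpha^2))$. All maps are assumed jointly measurable.

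### 1.3 Preliminaries: Differential Privacy

A mechanism is $\epsilon$-DP if replacing one data point changes the probability of any event by a factor of at most $e^\epsilon$. The size $n$ is public. To protect insertions and deletions, first release a noisy size, then pad the dataset to that size or truncate it in a fixed order.

**Function release.** The curator publishes a function $\hat e$, and the client evaluates it. It is an **$(\alpha,\eta)$-approximation** if each fixed $y$ satisfies $|\hat e(y)-KDE_X(y)|\le\alpha$ with probability at least $1-\eta$. We take $\alpha,\eta<1/2$.

**Local privacy.** In the non-interactive local model, each user sees public random coins and sends one $\epsilon$-DP message about their own point. Let $n_{\rm loc}(\alpha)$ be the least $s$ such that $(\alpha,0.1)$-approximation is possible in this model for all $d$ and all $n\ge s$.

**Computation.** We charge unit cost for real arithmetic, sampling from standard distributions, and evaluating $\kappa$ and its derivatives.

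### 1.4 Prior Work

**DP-KDE in high dimensions.** Coleman and Shrivastava (2021) treated hashable kernels, and Wagner et al. (2023) generalized their method to LSQ. Later work improved the running times and added kernels (Backurs et al., 2024; Wagner, 2026; Mahabadi et al., 2026; Gorodissky and Wagner, 2026). Wagner (2025) carried LSQ to distributed models. The kernels treated in these works are positive definite.

**Generic linear queries.** Fitzsimons (2026) obtained pure-DP error $O(\sqrt{\log T\log K/(\epsilon n)})$ for $K$ queries on a universe of size $T$. Zou (2026) achieved the square-root rate in polynomial time. For bounded data, discretization then gives DP-KDE with about $d^2/(\epsilon\alpha^2)$ points, in time exponential in $d$. One can first apply a random projection, as Blum et al. (2013) did for large-margin halfspaces. This gives $\tilde O(1/(\epsilon\alpha^6))$ points and time $\exp(\tilde O(\alpha^{-2}))$.

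**Indefinite kernels.** Random features for such kernels were studied by Pennington et al. (2015) and Liu et al. (2021). Wang et al. (2026) apply signed Fourier features to KDE, and note that the spectral mass of $(1-r^2)_+^\beta$ is infinite when $d>2\beta$. Safran et al. (2019) study the related trade-off between dimension and accuracy for shallow networks approximating radial functions.

**Local lower bounds.** Edmonds et al. (2020) characterized non-interactive local query release by an approximate factorization norm. Our proof of Theorem 1.2 follows their method and that of Duchi et al. (2013). The new part is the exponent for radial kernels.

**Other borrowed tools.** The link between analyticity and approximation rates goes back to Bernstein. Our bias correction is multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015), which Ghazi et al. (2024) used in private optimization. Lemma 4.1 is a finite form of the fast simulation of analytic functions from coin flips (Nacu and Peres, 2005).

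**Comparison to our results.** For the indefinite kernels in Table 1, the best dimension-free sample bound we can derive directly from prior work is the $\alpha^{-6}$ bound above, with exponential time. Theorems 1.3 and 1.4 improve this sample bound in every row, and Theorem 1.3 also makes the time polynomial.

## 2 The Cost of Locality Sensitive Quantization

The supporting statements in this section are proved in Appendix A. Their constants may also depend on an auxiliary angle $\vartheta$.

### 2.1 LSQ via Signed Gaussian Mixtures

**Proposition 2.1.** *For $0<\vartheta<\theta$, the kernel has an $\alpha$-approximate $(1,R,1)$-LSQ family in every dimension, with $R^2=\tilde O(\alpha^{1-\pi/(4\vartheta)})$. For $(1-r^2)_+^\beta$, it has one with $R^2=\exp(O(\alpha^{-1/\beta}))$.*

### 2.2 Lower Bounds via High-Frequency Witnesses

**Definition 2.2.** For $\Xi\ge1$, a *$(\Xi,\alpha)$-witness* is a real Schwartz function $w$ such that
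$$\|w\|_1=1,\qquad \hat w=0\text{ on }[-\Xi,\Xi],\qquad \int\kappa(e^z)w(z)\,dz\ge8\alpha .$$

**Lemma 2.3.** *Let $\epsilon\le1$. We always have $n_{\rm loc}(\alpha)=\Omega(\alpha^{-2})$. If a $(\Xi,\alpha)$-witness exists, then*
$$\Lambda(\alpha)=\Omega(\alpha e^{\pi\Xi/4}),\qquad n_{\rm loc}(\alpha)=\Omega(e^{\pi\Xi/2}/\epsilon^2).$$
*These bounds hold already in dimension $O(\alpha^{-2})$.*

**Proposition 2.4.** *If $\theta<\vartheta<\pi/4$, then $(\Xi,\Omega(e^{-\vartheta\Xi}))$-witnesses exist for infinitely many integers $\Xi$. For $e^{-r^p}$ and $1/(1+r^p)$, they exist for all large integers $\Xi$. For $(1-r^2)_+^\beta$, there are $(\Xi,\Omega(\Xi^{-\beta}))$-witnesses for all large $\Xi$.*

**Proof of Theorem 1.1.** The upper bounds follow from Proposition 2.1, letting $\vartheta\uparrow\theta$.

If $\theta<\vartheta<\pi/4$, Lemma 2.3 and Proposition 2.4 give $\Lambda(\alpha)=\Omega(\alpha^{1-\pi/(4\vartheta)})$ along a sequence $\alpha\to0$. Now let $\vartheta\downarrow\theta$. If $\theta=\pi/4$, use $\Lambda(\alpha)\ge\max\kappa-\alpha$. For $(1-r^2)_+^\beta$, use a witness with $\Xi=\Theta(\alpha^{-1/\beta})$. ∎

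**Proof of Theorem 1.2.** Use the family of Proposition 2.1 with error $\alpha/2$. Give user $i$ an independent public pair $(f_i,g_i)$, and have them send $o_i=f_i(x_i)+\mathrm{Laplace}(2R/\epsilon)$. The estimate $\frac1n\sum_io_ig_i(y)$ has bias at most $\alpha/2$ and variance $O(R^4/(\epsilon^2n))$. So $n=O(R^4/(\epsilon\alpha)^2)$ suffices. The lower bounds follow from Lemma 2.3 with the same witnesses as before. ∎

For the first two rows of Table 1, the witnesses cover a geometric sequence of errors. By monotonicity in $\alpha$, both exponents are then true limits.

## 3 Sketch Families

The following definition replaces LSQ in our mechanism.

**Definition 3.1.** A *$(b,R)$-sketch family* consists of a random pair $f,g:\mathbb R^d\to\{\pm1\}^b$ and a fixed decoder $D:\{\pm1\}^b\times\{\pm1\}^b\to[-R,R]$. We call the function $k_0(x,y)=\mathbb E\,D(f(x),g(y))$ *$(b,R)$-sketchable*.

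Writing $D$ as a table turns a sketch family into an LSQ family of sparsity $2^b$. Our mechanism's sample complexity will depend only polynomially on $b$.

### 3.1 Multilevel Mechanism for DP-KDE

For a multiset $Z$ of strings, let $D(Z,v)$ be the mean of $D(u,v)$ over $u\in Z$, and set $D(\emptyset,v)=0$. We use the following form of the query release results of Fitzsimons (2026) and Zou (2026).

**Lemma 3.2 (query release).** *For every integer $N\ge1$, there is an $(N/n)$-DP algorithm $\mathrm{Synth}_N$ that maps a multiset $U$ of $n$ strings to a multiset $Z$ of $N$ strings such that, for every $v$,*
$$\mathbb E\,(D(Z,v)-D(U,v))^2=O\big(R^2(b+\ln N)^2/N\big).$$
*Given the table of $D$, it takes time $O(nb+N4^b)$.*

> **Algorithm 1: Multilevel mechanism**
>
> **Curator.** Input: a dataset $X$, a sketch family, and an integer $J\ge0$.
>
> For $j=0,\dots,J$ and $i=1,\dots,2^{J-j}$:
> 1. Draw a fresh pair $(f_{ji},g_{ji})$, and let $U=f_{ji}(X)$.
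> 2. Set $Z^+_{ji}=\mathrm{Synth}_{2^j}(U)$.
> 3. Set $Z^-_{ji}=\mathrm{Synth}_{2^{j-1}}(U)$ if $j\ge1$, and $Z^-_{0i}=\emptyset$.
> 4. Release $g_{ji}$, $Z^+_{ji}$ and $Z^-_{ji}$.
>
> **Client.** On a query $y$, return
> $$\hat e(y)=\sum_{j=0}^J2^{j-J}\sum_i\Big(D(Z^+_{ji},g_{ji}(y))-D(Z^-_{ji},g_{ji}(y))\Big).$$

Appendix B proves Lemma 3.2 and the next three lemmas.

**Lemma 3.3 (privacy).** *Algorithm 1 is $\big(2(J+1)2^J/n\big)$-DP.*

**Lemma 3.4 (efficiency).** *Suppose $f,g$ can be sampled, stored and evaluated at cost $O(bd)$, and $D$ can be evaluated in time $b^{O(1)}$. Then:*

- *the curator time is $O(2^Jnbd)+(J+1)2^{J+O(b)}$;*
- *the output size and client time are $O(2^Jbd)+(J+1)2^Jb^{O(1)}$.*

**Lemma 3.5 (utility).** *For every $X$ and $y$,*
$$\mathbb E\Big(\hat e(y)-\frac1n\sum_{x\in X}k_0(x,y)\Big)^2=O\big(R^2(b+J)^2(J+1)2^{-J}\big).$$

**Corollary 3.6.** *Suppose $k$ is uniformly within $\alpha/2$ of a sum of $M=\tilde O(1)$ functions. Suppose the $i$th is $(b_i,R_i)$-sketchable with $b_iR_i\le B$, where $1\le B\le\alpha^{-O(1)}$. Then $\epsilon$-DP $(\alpha,\eta)$-approximation is possible for $n\ge\tilde O(B^2\log(1/\eta)/(\epsilon\alpha^2))$. It uses $O(M\log(1/\eta))$ runs of Algorithm 1 with $2^J=\tilde O(B^2/\alpha^2)$.*

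*Proof.* Run Algorithm 1 on each summand and add the estimates. The root mean squared error is $O(MB(J+1)^{3/2}2^{-J/2})$, which is at most $\alpha/4$ for the stated $J$. The total error is then at most $\alpha$ with probability at least $3/4$. Take the median of $O(\log(1/\eta))$ repetitions. Privacy follows from Lemma 3.3 and composition. ∎

## 4 DP-KDE for Radial Kernels

We build sketches from one-bit roundings of random Fourier features (Rahimi and Recht, 2007; Raginsky and Lazebnik, 2009). Given $a\in\mathbb R$, independently draw $\omega\sim N(0,2e^{-2a}I_d)$, a uniform phase $\omega_0$, and $u,u'$ uniform in $[-1,1]$. Set
$$f(x)=\operatorname{sign}(\cos(\omega^Tx+\omega_0)-u),\qquad g(y)=\operatorname{sign}(\cos(\omega^Ty+\omega_0)-u').$$
Call the product $f(x)g(y)$ a **coin at scale $a$**. With $z=\ln\|x-y\|_2$, its mean is
$$\tfrac12\mathbb E\cos(\omega^T(x-y))=\mu(z-a),\qquad\text{where }\mu(t)=\tfrac12\exp(-e^{2t}).$$
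The function $\mu$ is strictly decreasing and has an analytic inverse on $(0,1/2)$. Put $\mu_0=\mu(0)$.

The expectation of any $[-R,R]$-valued function of $b$ independent coins is $(b,R)$-sketchable, with $f,g$ of cost $O(bd)$. In particular, $\kappa(0)e^{-r^2}$ is $(1,2)$-sketchable. It remains to approximate $\phi(z)$. The supporting statements below are proved in Appendix C.

### 4.1 DP-KDE via Taylor Expansion

**Lemma 4.1.** *Let $F$ be holomorphic and bounded by $A$ on the disc $|t-\mu_0|<\rho\le1$, and real on the real axis. For every integer $L\ge1$, there is a function $T:\{\pm1\}^m\to[-2A,2A]$, with $m=O_\rho(L)$, such that*
$$|\mathbb E\,T-F(t)|\le5A2^{-L}$$
*whenever its inputs are independent signs of mean $t$ and $|t-\mu_0|\le\rho/30$. Given the Taylor coefficients of $F$, it is computable in time $m^{O(1)}$.*

The lemma estimates $\phi(z)$ once $z$ is roughly known. Further coins locate $z$.

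**Proposition 4.2.** *If $\theta>0$, then $k$ is uniformly within $\alpha/2$ of a sum of $O(\log(1/\alpha))$ functions, each $(O(\log(1/\alpha)),O(1))$-sketchable.*

**Proof of Theorem 1.3.** Apply Corollary 3.6 with $B=O(\log(1/\alpha))$. The resource bounds follow from Lemma 3.4, since $2^J=\tilde O(\alpha^{-2})$ and $2^{O(b)}=\alpha^{-O(1)}$. ∎

The converse of Proposition 4.2 also holds. Such sketches give LSQ families of polynomial cost, so Theorem 1.1 forces $\theta>0$.

### 4.2 DP-KDE via Second Differences

**Proposition 4.3.** *With $\beta$ as in Theorem 1.4, $k$ is uniformly within $\alpha/2$ of a sum of $O(\log^2(1/\alpha))$ sketchable functions whose parameters satisfy $b_i=\tilde O(\alpha^{-2/\beta})$ and $b_iR_i=\tilde O(\alpha^{1-2/\beta})$.*

**Proof of Theorem 1.4.** Apply Corollary 3.6 with $B=\tilde O(\alpha^{1-2/\beta})$, and then Lemma 3.4. ∎

### 4.3 Optimality and Remaining Gaps

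**Proposition 4.4.** *For small $\alpha$, every $\epsilon$-DP mechanism giving an $(\alpha,0.1)$-approximation needs $n=\Omega(1/(\epsilon\alpha^2))$, in some dimension $d=O(\alpha^{-2})$.*

For profiles with a kink, such as Epanechnikov, we leave a gap between $\alpha^{-2}$ and $\alpha^{-4}$. Theorem 1.2 does not cover interactive protocols. The degree of the polynomial in Theorem 1.3 is large and depends on $\theta$, and we make no claim of practicality.

Polynomial curator time for the last two rows of Table 1 would have a notable consequence. Encode a conjunction on $x\in\{\pm1\}^d$ by $v\in\{0,\pm1\}^d$. Then $\|(x,0)-(v,\|v\|_2)\|_2^2=d+4j$, where $j$ counts violated literals. After dividing all coordinates by $\sqrt{d+4}$, the kernel $(1-r^2)_+^\beta$ equals $(4/(d+4))^\beta$ times the conjunction. One would obtain polynomial-time private release of all conjunctions, for which we know of no algorithm.

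## A Analysis of the Cost of LSQ

### A.1 Proof of Proposition 2.1

A signed mixture $\int e^{-tr^2}m(dt)$ of total variation $W$ has an exact $(1,\sqrt{2W},1)$-LSQ family. Draw $t$ from $|m|/W$, then $\omega\sim N(0,2tI_d)$ and a uniform phase $\omega_0$. Take $f(x)=\sqrt{2W}\cos(\omega^Tx+\omega_0)$, and $g=\pm f$ according to the sign of $m$ at $t$. So it suffices to approximate $\phi$ by such a mixture.

Let
$$\psi(z)=\int_0^1\exp(-te^{2z})\,dt-\exp(-e^{2z}).$$
As a function of $r=e^z$, every translate of $\psi$ is a Gaussian mixture of total variation $2$. Substituting $s=e^{2z}$ and computing the Mellin transform gives
$$\hat\psi(\xi)=\frac{\Gamma(1-i\xi/2)}{2+i\xi}.$$
By Stirling's formula on $|\operatorname{Im}\xi|\le1$ and Cauchy's estimate, both $1/\hat\psi$ and its derivative are $O((1+|\xi|)e^{\pi|\xi|/4})$ on $\mathbb R$.

Let $\chi$ be a smooth, even, compactly supported cutoff with $0\le\chi\le1$ and $|\chi'|=O(1)$. Define a real Schwartz function $\nu$ by $\hat\nu=\chi\hat\phi/\hat\psi$. Then $\tilde\phi=\psi*\nu$ has Fourier transform $\chi\hat\phi$. By Cauchy–Schwarz and Plancherel, it is a mixture of total variation at most
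$$2\|\nu\|_1=O(\|\hat\nu\|_2+\|\hat\nu'\|_2).\tag{1}$$

**Positive angle.** Fix $\vartheta<\vartheta'<\theta$. Apply the Phragmén–Lindelöf principle on $0\le\operatorname{Im}z\le\vartheta'$ to the functions $\phi(z)\exp(\pm cz(1+iz/(2\vartheta')))$, and reflect. This gives
$$|\phi(x+iy)|=O\big(e^{-c|x|(1-|y|/\vartheta')}\big).$$
Shifting the contour to $|y|=\vartheta$ yields $|\hat\phi(\xi)|+|\hat\phi'(\xi)|=O(e^{-\vartheta|\xi|})$.

Take $\chi=1$ on $[-\Xi,\Xi]$, supported in $[-\Xi-1,\Xi+1]$. Then $\|\phi-\tilde\phi\|_\infty=O(e^{-\vartheta\Xi})$, and (1) is $O(\Xi^2e^{(\pi/4-\vartheta)\Xi})$. Choose $\Xi=\vartheta^{-1}\ln(1/\alpha)+O(1)$.

**The profile $(1-r^2)_+^\beta$.** Take $\chi(\xi)=\chi_0(\xi/\Xi)$ for a fixed cutoff $\chi_0$ equal to $1$ near $0$. The inverse transform of $\chi_0$ is a Schwartz function with integral $1$ and vanishing higher moments. Since $\phi^{(\beta-1)}$ is Lipschitz, Taylor's theorem gives $\|\phi-\tilde\phi\|_\infty=O(\Xi^{-\beta})$. Since $\hat\phi$ and $\hat\phi'$ are bounded, (1) is $e^{O(\Xi)}$. Choose $\Xi=\Theta(\alpha^{-1/\beta})$. ∎

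### A.2 Proof of Lemma 2.3

**The bound $\Omega(\alpha^{-2})$.** This is the standard argument for counting. Fix $y,x_0,x_1$ with $k(x_0,y)\ne k(x_1,y)$, and give each user one of $x_0,x_1$ uniformly at random. Given the messages and public coins, the choices are independent, with probabilities in $[1/4,3/4]$. So the number of users holding $x_1$ takes any given value with probability $O(n^{-1/2})$.

An accurate estimate confines this number to $O(\alpha n+1)$ values. Hence $\alpha\sqrt n+n^{-1/2}=\Omega(1)$ for all $n\ge n_{\rm loc}(\alpha)$, which proves the bound.

**A witness nearly annihilates Gaussians.** Let $H(z)=\exp(-e^{2z})$. Then
$$|\widehat{H'}(\xi)|^2=|\Gamma(1-i\xi/2)|^2=\frac{\pi\xi/2}{\sinh(\pi\xi/2)}.$$
Integration by parts and Parseval's identity give, for every $t>0$,
$$\Big|\int e^{-te^{2z}}w(z)\,dz\Big|\le\frac1{2\pi}\int_{|\xi|\ge\Xi}\frac{|\widehat{H'}(\xi)|}{|\xi|}\,d\xi\le\delta:=Ce^{-\pi\Xi/4}.\tag{2}$$
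For $t=0$, the integral is $\hat w(0)=0$.

Let $G\sim N(0,I_d/d)$, and define
$$(\mathcal Tu)(y)=\int w(z)\,\mathbb E\,u(y+e^zG)\,dz .$$
This is a convolution operator, and (2) bounds its Fourier multiplier by $\delta$.

Let $z$ have density $|w|$. Let $y$ be uniform in a cube $\mathcal B$ so large that $\Pr[y+e^zG\notin\mathcal B]\le\delta^2$. Split a bounded $u:\mathbb R^d\to\mathbb R^Q$ into its parts inside and outside $\mathcal B$. Plancherel controls the first part, and the choice of $\mathcal B$ controls the second. Thus
$$\big(\mathbb E_y\|\mathcal Tu(y)\|_2^2\big)^{1/2}\le2\delta\sup_x\|u(x)\|_2.\tag{3}$$

The function $\kappa(e^z)$ is Lipschitz and $\mathbb E|\ln\|G\|_2|=O(d^{-1/2})$. So for a suitable $d=O(\alpha^{-2})$ and every $y$,
$$\int w(z)\,\mathbb E\,k(y+e^zG,y)\,dz\ge7\alpha.\tag{4}$$

**LSQ.** For an $\alpha$-approximate family, (4) gives $\mathbb E_{f,g}\mathbb E_y\,g(y)^T\mathcal Tf(y)\ge6\alpha$. The values of $f$ and $g$ have norm at most $R\sqrt S$, so (3) bounds the same quantity by $2\delta R^2S$. Hence $R^2S\ge3\alpha/\delta$.

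**Local mechanisms.** Take $n=\max(n_{\rm loc}(\alpha),\lceil\alpha^{-2}\rceil)$, which is $O(n_{\rm loc}(\alpha))$ by the first step. Since $\int w=0$, the functions $2w_+$ and $2w_-$ are probability densities. Let $P^y_\pm$ be the law of $y+e^zG$ with $z\sim2w_\pm$, and draw the data i.i.d. from one of these two laws.

By (4), the two expected values of $KDE_X(y)$ differ by at least $14\alpha$. By Chebyshev's inequality and the accuracy guarantee, $\hat e(y)$ is within $6\alpha$ of the correct one with probability at least $0.89$. By Pinsker's inequality, the two transcript laws therefore have KL divergence $\Omega(1)$, for every $y$.

Now fix the public coins and one user. Let $u_o(x)$ be the density of the message $o$ on input $x$, relative to the message law on input $0$. Privacy gives $u_o\ge1/e$ and $|u_o-1|\le2\epsilon$. The user's message densities under $P^y_+$ and $P^y_-$ differ by $2\mathcal T(u_o-1)(y)$. Their KL divergence is at most their $\chi^2$ divergence, hence at most
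$$4e\,\mathbb E_o\big(\mathcal T(u_o-1)(y)\big)^2.$$
By (3), its average over $y$ is $O(\epsilon^2\delta^2)$. Messages are independent given the public coins, so the divergences add. Hence $n\epsilon^2\delta^2=\Omega(1)$. ∎

### A.3 Proof of Proposition 2.4

Choose a real even Schwartz function $v$ with $\hat v$ supported in $[-1,1]$ and $\sum_{j\in\mathbb Z}\hat v(\xi-j)=1$. Put
$$v_j(z)=e^{ijz}v(z),\qquad \phi_j=\phi*v_j,\qquad a_j=\|\phi_j\|_\infty=a_{-j}.$$
Each $\phi_j$ is entire of exponential type $|j|+1$, so $|\phi_j(x+iy)|\le a_je^{(|j|+1)|y|}$.

Suppose $a_j\le e^{-\vartheta j}$ for all large $j$. Then $\phi=\sum_j\phi_j$ is bounded and holomorphic on every strip of half-width less than $\vartheta$. This contradicts $\theta<\vartheta$. So for infinitely many $j$, there is a $z_0$ with $|\phi_j(z_0)|>e^{-\vartheta j}$.

Let $w$ be the real or imaginary part of $z\mapsto v_j(z_0-z)$, normalized in $L^1$. With the right choice of part and sign, $\int\phi w=\Omega(e^{-\vartheta j})$. The transform $\hat w$ vanishes on $[-\Xi,\Xi]$ for $\Xi=j-1$. By (2), replacing $\phi(z)$ with $\kappa(e^z)$ changes the integral by $O(e^{-\pi j/4})$, which is of lower order. This proves the first claim.

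**The two explicit families.** For $e^{-r^p}$ with $p>2$, and for $1/(1+r^p)$ with $p>4$, we have respectively
$$\hat\phi(\xi)=\tfrac1p\Gamma(-i\xi/p)-\tfrac12\Gamma(-i\xi/2),\qquad \hat\phi(\xi)=\frac{\pi}{p\sin(-i\pi\xi/p)}-\tfrac12\Gamma(-i\xi/2).$$
In both cases $|\hat\phi(j)|=e^{-(\theta+o(1))j}$. For every $N\ge2$, we have $|\phi_j(z)|\le(|\phi|*|v|)(z)=O_N(|z|^{-N})$, uniformly in $j$. Since $\hat v(0)=1$,
$$|\hat\phi(j)|\le\|\phi_j\|_1=O_N\big(a_j^{1-1/N}\big).$$
Taking $N$ large shows that $a_j>e^{-\vartheta j}$ for all large $j$.

**The profile $(1-r^2)_+^\beta$.** The function $(-z)_+^\beta$ is not analytic, so its distributional Fourier transform is not supported in $[-1,1]$. Hence some real Schwartz function $w_0$ has $\|w_0\|_1=1$, $\hat w_0=0$ on $[-1,1]$, and $\int(-z)_+^\beta w_0>0$. Take $w(z)=\Xi w_0(\Xi z)$. As $\Xi\to\infty$, dominated convergence gives
$$\Xi^\beta\int\kappa(e^z)w(z)\,dz\longrightarrow\int(-2z)_+^\beta w_0(z)\,dz>0.\qquad∎$$

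## B Analysis of the Multilevel Mechanism

### B.1 Proof of Lemma 3.2

We claim no novelty for this lemma, and include a proof to obtain the second-moment form. Combining a perturbed input with selection-only multiplicative weights is the approach of Zou (2026).

Scale so that $R=1$. Let $h$ be the histogram of $U$, and let $q$ range over the $2^{b+1}$ vectors $\pm D(\cdot,v)$. Set
$$\ell=\ln(2^bN),\quad p=e^{-\ell},\quad K=\lceil N/\ell\rceil,\quad \epsilon_0=\frac N{4n},\quad \lambda=\frac{\epsilon_0}{\sqrt{8K\ell}},\quad\gamma=\sqrt{\ell/K}.$$
The algorithm has three steps.

1. Form $\tilde h$ by adding $\mathrm{Laplace}(1/\epsilon_0)$ noise to each coordinate of $h$ independently with probability $p$.
2. Start from the uniform distribution $\sigma_1$ on strings. For $t=1,\dots,K$, select $q_t$ with probability proportional to $\exp(\lambda\langle q_t,\tilde h-n\sigma_t\rangle)$, and set $\sigma_{t+1}\propto\sigma_te^{\gamma q_t}$.
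3. Output $N$ independent samples from $\bar\sigma=\frac1K\sum_{t\le K}\sigma_t$.

Each of the $K=O(N)$ rounds takes time $O(4^b)$.

**Privacy.** Fix a transcript $(q_1,\dots,q_K)$, a coordinate $u$, and all other coordinates of $\tilde h$. Let $P(z)$ be the probability of the transcript when $\tilde h_u=z$. The transcript determines every $\sigma_t$, so
$$(\ln P)''=-\lambda^2\sum_t\operatorname{Var}_t(q(u))\ge-\rho,\qquad\rho=K\lambda^2=\frac{\epsilon_0^2}{8\ell},$$
where $\operatorname{Var}_t$ refers to the selection distribution in round $t$.

Let $\bar P$ be the convolution of $P$ with the Laplace density. It satisfies $|\bar P'|\le\epsilon_0\bar P$. As a function of $h_u$, the transcript has probability $\Psi=(1-p)P+p\bar P$. We claim that $|\Psi'|\le2\epsilon_0\Psi$.

Write $|P'(z)|/P(z)=a\epsilon_0$. The claim at $z$ is immediate if $a\le2$. Otherwise, move a distance $t\le a\epsilon_0/(2\rho)$ in the direction in which $P$ increases. This multiplies $P$ by at least $e^{3a\epsilon_0t/4}$. Therefore
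$$\frac{\bar P(z)}{P(z)}\ge\frac{\epsilon_0}2\int_0^{a\epsilon_0/(2\rho)}e^{a\epsilon_0t/4}dt=\frac2a\big(e^{a^2\ell}-1\big)\ge2a(e^\ell-1)\ge\frac ap .$$
So $|P'|\le\epsilon_0p\bar P$ at $z$, and the claim follows.

Averaging over the other coordinates' noise, a unit change in $h_u$ changes any transcript probability by a factor of at most $e^{2\epsilon_0}$. Replacing a point changes two coordinates, so the algorithm is $(N/n)$-DP.

**Accuracy.** The bound is trivial if $N<\ell^2$, so assume otherwise. Then $K\ell\le2N$ and $\lambda n\ge\sqrt N/16$. The event $\tilde h\ne h$ has probability at most $1/N$ and contributes $O(1/N)$ to the squared error. Condition on $\tilde h=h$.

Let $\mathrm{err}(\sigma)=\max_q\langle q,h/n-\sigma\rangle$ and $\Delta_t=\mathrm{err}(\sigma_t)-\langle q_t,h/n-\sigma_t\rangle$. The standard regret bound for multiplicative weights gives
$$\sum_t\langle q_t,h/n-\sigma_t\rangle\le\frac{\ln 2^b}\gamma+\frac{\gamma K}2\le\frac32\sqrt{\ell K}.$$
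By convexity, $\mathrm{err}(\bar\sigma)\le\frac{3\ell}{2\sqrt N}+\frac1K\sum_t\Delta_t$.

The selection rule gives $\Pr[\Delta_t\ge s]\le2^{b+1}e^{-\lambda ns}$, so $\mathbb E\Delta_t^2=O(b^2/N)$. Hence $\mathbb E\,\mathrm{err}(\bar\sigma)^2=O(\ell^2/N)$. The final sampling adds variance at most $1/N$ to each query. ∎

### B.2 Proofs of Lemmas 3.3–3.5

**Privacy and efficiency.** The algorithm draws fewer than $2^{J+1}$ pairs, independently of the data. The parameters $N$ of its calls to $\mathrm{Synth}_N$ sum to at most $2(J+1)2^J$. Composition gives Lemma 3.3. The same sum bounds the number of released strings, and with the running time in Lemma 3.2 this gives Lemma 3.4. ∎

**Utility.** For one random pair $(f,g)$, define
$$Y=D(f(X),g(y)),\qquad Y_j=D(\mathrm{Synth}_{2^j}(f(X)),g(y)),\qquad Y_{-1}=0 .$$
The target value is $\mathbb EY$. Apply Lemma 3.2 conditionally on the pair, and use $|Y|\le R$ for $j=-1$. This gives
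$$\mathbb E(Y_j-Y)^2\le V2^{-j}\quad(-1\le j\le J),\qquad V=O(R^2(b+J)^2).$$

Level $j$ averages $2^{J-j}$ independent copies of $Y_j-Y_{j-1}$. The expectations telescope to $\mathbb EY_J$, so the squared bias is at most $V2^{-J}$.

Both terms of a difference use the same pair, and hence approximate the same $Y$. So $\mathbb E(Y_j-Y_{j-1})^2\le6V2^{-j}$. Each of the $J+1$ independent levels therefore has variance at most $6V2^{-J}$. ∎

## C Additional Omitted Analysis

### C.1 Proof of Lemma 4.1

Write $F(t)=\sum_sa_s(t-\mu_0)^s$, where $|a_s|\le A\rho^{-s}$. Let $\delta=\rho/30$ and $m=\lceil2L\ln(4/\rho)/\delta^2\rceil$.

Given signs $c_1,\dots,c_m$, put $y_l=c_l-\mu_0$. Let $U_s=e_s(y)/\binom ms$, where $e_s$ is the elementary symmetric polynomial of degree $s$. By independence, $\mathbb EU_s=(t-\mu_0)^s$. Let $\mathcal E$ be the event $|\sum_ly_l|\le2\delta m$, and define
$$T=\mathbf 1_{\mathcal E}\sum_{s=0}^La_sU_s .$$

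**Range.** We bound $U_s$ in the spirit of Gopalan and Yehudayoff (2020). Use $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and $|y_l|\le2$. On $\mathcal E$, for complex $\zeta$,
$$\Big|\prod_l(1+\zeta y_l)\Big|\le\exp\big(2\delta m|\zeta|+2m|\zeta|^2\big).$$
For $1\le s\le L$ and $|\zeta|=s/(2\delta m)$, the right side is at most $e^{2s}$. Cauchy's estimate and $\binom ms\ge(m/s)^s$ give $|U_s|\le(2e^2\delta)^s\le(\rho/2)^s$. Hence $|T|\le2A$.

**Bias.** If $|t-\mu_0|\le\delta$, Hoeffding's inequality gives $\Pr[\mathcal E^c]\le2e^{-\delta^2m/2}\le2(\rho/4)^L$. The sum $\sum_{s\le L}a_sU_s$ is always at most $2A(2/\rho)^L$ in absolute value. So the indicator changes its expectation by at most $4A2^{-L}$. The Taylor remainder is at most $A\sum_{s>L}30^{-s}\le A2^{-L}$. ∎

### C.2 Proof of Proposition 4.2

The function $\phi$ is holomorphic and bounded by some $A$ on a strip. Choose $\rho\le1$ so that $\mu^{-1}$ maps the disc of radius $\rho$ about $\mu_0$ holomorphically into that strip. Choose $h>0$ so that $|\mu(t)-\mu_0|\le\rho/30$ for $|t|\le2h$.

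For an integer $j$, apply Lemma 4.1 to $F_j(t)=\phi(jh+\mu^{-1}(t))$, with coins at scale $jh$. The strip is invariant under real translations, so $A$ and $\rho$ do not depend on $j$. We obtain $T_j\in[-2A,2A]$ with
$$|\mathbb ET_j-\phi(z)|\le5A2^{-L}\qquad\text{if }|z-jh|\le2h.\tag{5}$$

Let $B_j$ indicate that the mean of $O(L)$ further coins at scale $jh$ is at most $\mu_0$, and put $\tau_j=\mathbb EB_j$. By Hoeffding's inequality and the monotonicity of $\mu$,
$$\tau_j\ge1-2^{-L}\ \text{ if }z\ge(j+1)h,\qquad\tau_j\le2^{-L}\ \text{ if }z\le(j-1)h.\tag{6}$$
With all coins independent, define
$$\tilde\phi(z)=\sum_{j=-M}^{M-1}\mathbb E\big[(B_j-B_{j+1})T_j\big].$$
Each summand is $(O(L),2A)$-sketchable. Telescoping gives
$$\phi-\tilde\phi=(1-\tau_{-M}+\tau_M)\,\phi+\sum_{j=-M}^{M-1}(\tau_j-\tau_{j+1})(\phi-\mathbb ET_j).$$

Each term of the sum is $O(2^{-L})$. This follows from (5) when $|z-jh|\le2h$, and from (6) otherwise. By (6) and the decay of $\phi$, the first term is $O(2^{-L}+e^{-cMh})$. Suitable $L,M=O(\log(1/\alpha))$ make the total at most $\alpha/2$. ∎

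### C.3 Proof of Proposition 4.3

Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_j\chi(z-j)=1$. By the decay of $\phi$, keeping only the pieces $\phi(z)\chi(z-j)$ with $|j|\le M=O(\log(1/\alpha))$ incurs error $O(\alpha)$.

Each piece equals $F(\mu(z-j))$ for a function $F$ supported in $[\mu(1),\mu(-1)]\subset(0,1/2)$. Extend $F$ by zero to $[-1,1]$. Uniformly in $j$, it is Lipschitz if $\beta=1$, and has a Lipschitz derivative if $\beta=2$.

Let $\bar c_m$ be the mean of $m$ coins at scale $j$. It has variance at most $1/m$, and the linear Taylor term has mean zero when $\beta=2$. So
$$|\mathbb EF(\bar c_m)-F(\mu(z-j))|=O(m^{-\beta/2}).$$
Take $m=2^K=\Theta((M/\alpha)^{2/\beta})$. These errors then sum to $O(\alpha)$ over all pieces.

For $0\le i<K$, let $a,a'$ be independent means of $2^i$ coins, and put
$$\Delta_i=F\Big(\frac{a+a'}2\Big)-\frac{F(a)+F(a')}2 .$$
Since $F(\pm1)=0$, telescoping gives $\mathbb EF(\bar c_m)=\sum_{i<K}\mathbb E\Delta_i$. Moreover, $|\Delta_i|=O(|a-a'|^\beta)$.

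Let $L=2\ln(1/\alpha)$. Hoeffding's inequality gives $|a-a'|^2\le8L/2^i$ except with probability $2\alpha^2$. So clipping $\Delta_i$ at a suitable $R_i=O((L/2^i)^{\beta/2})$ changes its mean by $O(\alpha^2)$. Over all $O(MK)$ terms, this adds error $O(\alpha)$.

The clipped term uses $b_i=2^{i+1}\le m$ coins, and
$$b_iR_i=\tilde O\big(m^{1-\beta/2}\big)=\tilde O\big(\alpha^{1-2/\beta}\big).$$
Rescaling $\alpha$ by a constant completes the proof. ∎

### C.4 Proof of Proposition 4.4

We use a packing argument (Hardt and Talwar, 2010). Fix $0<s_1<s_2$ with $\Delta=|\kappa(\sqrt{s_1})-\kappa(\sqrt{s_2})|>0$. Divide $[s_1,s_2]$ into $\lfloor\Delta/(3\alpha)\rfloor$ equal intervals, of length $\ell=\Theta(\alpha)$. Across one of them, with midpoint $s$, the value of $\kappa(\sqrt{\cdot})$ changes by at least $3\alpha$.

Let $d=\lfloor(s/\ell)^2\rfloor=\Theta(\alpha^{-2})$. Since $\ell\le2s/\sqrt d$, there are $a,t>0$ with $da^2+t^2=s$ and $4at=\ell$. For $v\in\{\pm1\}^d$, let $X_v$ consist of $n$ copies of $av$. Then
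$$\|av-te_i\|_2^2=s-\ell v_i/2 .$$
So the answer at $te_i$ recovers $v_i$ with probability at least $0.9$. By Markov's inequality, the decoded string is within Hamming distance $0.2d$ of $v$ with probability at least $1/2$.

By group privacy, on any fixed dataset of size $n$ the same event has probability at least $e^{-\epsilon n}/2$, for every $v$. By Hoeffding's inequality, its average probability over uniform $v$ is at most $e^{-0.18d}$. Hence $\epsilon n\ge0.18d-\ln2$. ∎
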